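# Noise Tolerant Learnability via a Single Second Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher whose mistakes are persistent cannot be corrected by asking the same question twice. Fine, Gilad-Bachrach, Mendelson and Tishby proposed asking about many nearby instances instead. Their theorem says that an efficiently learnable class stays efficiently learnable under persistent noise, with membership queries, if its *dual* problem is efficiently learnable and *dense*.

We prove this theorem by computing one second moment. The sample bound is obtained from the printed hypotheses. The time bound is obtained under the reading on which the original argument rests, namely that the dual learner can supply many *different* approximations of an instance. Some such proviso is unavoidable: we show that the time bound is false if the hypotheses are read literally. We also show that the proviso follows from dual learnability when density holds at polynomial scales.

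## 1 Introduction

Under random classification noise, each label is reversed with probability $\eta<1/2$ [1]. If a *Membership Query* (MQ) oracle draws fresh noise at every call, the learner can repeat a query and take the majority [10]. If the noise is *persistent* [6, 8], each instance has one noisy label, and further evidence about its true label must come from other instances.

Fine et al. [5] find such instances through the dual learning problem. They approximate each sample point many times, query the approximations, and let the answers vote. For correctness they refer to the Chernoff bound and the union bound. Theirs is the only proof of the result that we know. We keep their scheme and replace its analysis by one computation, which treats the approximation error and the noise together. The idea behind the computation is the bias–variance decomposition used for nearest neighbor regression [7, Chapter 6].

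We follow the notation of [5]. The sample space is $\Omega$, the input dimension is $n$, and the hypothesis class $\mathcal H$ carries a known prior $p$ from which the target $c$ is drawn. The primal and dual VC-dimensions are $d$ and $d^*$, and the accuracy and confidence parameters are $\epsilon$ and $\delta$. Put $\gamma=1-2\eta$.

**Theorem 1.** *Suppose that a problem is efficiently learnable and that its dual is dense. Then the problem can be learned with an MQ oracle, under persistent noise, from*

$$\mathrm{Poly}\left(n,\frac1\epsilon,\frac1\delta,\frac1{1-2\eta},d\right) \tag{1}$$

*examples and queries. If the dual learner supplies different approximations efficiently (Definition 1), the running time is*

$$\mathrm{Poly}\left(n,\frac1\epsilon,\frac1\delta,\frac1{1-2\eta},d,d^*\right). \tag{2}$$

These are the bounds of [5, Theorem 1]. There is one difference in the statement. The condition preceding (2) is used in [5] as well, in step 2 of the algorithm and footnote 4, but there it is treated without proof as a consequence of dual learnability and density. It is not a consequence of them, and (2) can fail without it (Theorem 2). We therefore make it explicit, and we do not claim (2) under the literal hypotheses.

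Sections 2 and 3 fix the definitions. Section 4 contains the proof of Theorem 1. Section 5, which that proof does not use, examines when different approximations can be found. Section 6 concludes, and the counterexamples are in Appendix A.

## 2 The Primal and Dual Problems

Labels are $\pm1$. The *primal* problem $\langle\Omega,\mathcal H\rangle$ is efficiently learnable if some algorithm PAC learns it from noise-free random examples, with sample size and time polynomial in $n,1/\epsilon,1/\delta,d$.

In the *dual* problem $\langle\mathcal H,\Omega\rangle$ the target is an instance $x$, the examples are pairs $(h,h(x))$, and the output is an instance $y$. Efficiency is defined in the same way, with $d^*$ in place of $d$. Under the prior, the error of $y$ is the pseudo-metric

$$\rho(x,y)=\Pr_{h\sim p}[h(x)\ne h(y)]=\tfrac14\,\mathbb E\,\bigl(c(x)-c(y)\bigr)^2. \tag{3}$$

As in [5], the learner can sample from $p$ and evaluate hypotheses. It can thus run the dual learner on any $x$ it holds, without consulting the teacher. We make the usual measurability assumptions.

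The teacher reports $c(y)\xi(y)$ as the label of $y$. The signs $\xi(y)$ are drawn once, independently of each other and of $c$, and have mean $\gamma$. Random instances come from a fixed distribution $\mathcal D$, independently of $c$ and $\xi$. The learner knows $\gamma$, or a lower bound which it uses in its place. It must reach error at most $\epsilon$ under $\mathcal D$ with probability at least $1-\delta$ over the target, the noise, the sample and its own coins.

## 3 Density and Ensembles

Following [4, 5], the dual problem is *dense* if for every $x$ and $r>0$ there is a $y$ with $0<\rho(x,y)<r$. Applying this repeatedly, with decreasing radii, gives infinitely many such $y$.

For a sequence of finite problems, [5] instead asks for super-polynomially many such $y$ whenever $1/r$ is polynomial in the index of the problem. In that setting all statements concern large indices, with $1/\epsilon,1/\delta,1/\gamma$ polynomial in the index. Some such convention is needed, since a finite space has only finitely many noisy labels.

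**Definition 1.** A *$(k,r)$-ensemble* for $x$ is a list of $k$ different instances, each within distance $r$ of $x$. The dual learner *supplies different approximations efficiently* if, given $x,k,r$, it can be used to output a list of $k$ instances in time $\mathrm{Poly}(n,d^*,k,1/r)$, and the list is a $(k,r)$-ensemble with probability at least $1-r$.

Either form of density says that ensembles exist. Since $p$ is known, a learner with unrestricted time can select one without seeing any label.

When instances are finite strings, exhaustive search does this. Estimate the distance from $x$ to the $j$th instance within $r/4$, with confidence $1-r2^{-j}$, and keep the first $k$ instances whose estimate is at most $3r/4$. With probability at least $1-r$ all estimates are accurate. The test then accepts every instance within $r/2$ of $x$, and none beyond $r$.

## 4 Removing the Noise from a Sample

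Let $A$ be the noise-free primal learner, run with accuracy $\epsilon$ and confidence parameter $\delta/2$, and let $m$ be its sample size. Set

$$r=\frac{\delta}{12m},\qquad k=\left\lceil\frac1{\gamma^2r}\right\rceil .$$

We run the scheme of [5] with these parameters:

1. Draw $m$ random instances and ignore their labels.
2. For each of them, obtain a $(k,r)$-ensemble with failure probability at most $r$. Query its members, and label the instance by the majority, breaking ties arbitrarily.
3. Run $A$ on the resulting sample, stopping it at its time bound.

**Proof of Theorem 1.** Fix a sample point $x$ and an ensemble $y_1,\dots,y_k$ obtained for it. They were chosen without using labels, so fixing them does not change the law of $c$ and $\xi$. The vote is the sign of

$$Z=\frac1{\gamma k}\sum_{j=1}^k c(y_j)\,\xi(y_j).$$

The $y_j$ are different. Hence, given $c$, the variable $Z$ has mean $\frac1k\sum_jc(y_j)$ and variance $(1-\gamma^2)/(\gamma^2k)$. A wrong vote forces $|Z-c(x)|\ge1$. Therefore

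$$\Pr[\text{wrong vote}]\le\mathbb E\,(Z-c(x))^2=\mathbb E\Bigl(\frac1k\sum_j\bigl(c(y_j)-c(x)\bigr)\Bigr)^2+\frac{1-\gamma^2}{\gamma^2k}\le4r+r, \tag{4}$$

where the last step uses convexity of the square, (3), and the choice of $k$.

Allowing for the failure to obtain an ensemble, all $m$ labels are correct except with probability $6rm=\delta/2$. When they are correct, the run of $A$ coincides with its run on the true labels, and that run fails with probability at most $\delta/2$. So the total failure probability is at most $\delta$.

The scheme uses $m(k+1)=O(m^2/(\delta\gamma^2))$ examples and queries, which is (1). Its remaining work is to produce $m$ ensembles and run $A$ once, which gives (2). □

In comparison, the argument indicated in [5] needs one estimate for the approximations on which the target disagrees with $x$, and a separate tail bound for the noise. At the radius $\delta/m$ used there, a union bound over the $mk$ approximations gives only $k\delta$, so one must also shrink the radius or bound the fraction of bad voters. Line (4) replaces these steps and needs no exponential tail bound. The price is that $k$ is linear in $m/\delta$ rather than polylogarithmic, which does not affect (1) or (2).

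## 5 Dealing with the Running Time

Density says that close instances exist, and a dual learner finds one of them. Nothing prevents it from finding the same one every time. This difficulty is not peculiar to the scheme above.

**Theorem 2.** *There is a problem in dimension $n=1$, with $d=d^*=1$, whose primal and dual are efficiently learnable and whose dual is dense, but for which every noise tolerant learner needs time $2^{\Omega(1/\gamma)}$ at $\epsilon=1/2$ and $\delta=1/16$.*

The proof is in Appendix A.1. Appendix A.2 gives a black-box lower bound for the finite form of density. We now show that the printed theorem becomes true once density is made quantitative.

**Definition 2.** The dual problem is *polynomially dense* if there is a polynomial $P$ such that, for all $x$, $k$ and $0<r<1$, some $(k,r)$-ensemble for $x$ has pairwise distances at least $1/P(n,d^*,k,1/r)$.

For example, for the intervals $[0,a]\subseteq[0,1]$ with uniform $a$, we have $\rho(x,y)=|x-y|$, and points spaced $r/(2k)$ apart will do. For perceptrons on the unit sphere, with $n\ge2$ and a rotation invariant prior, $\rho$ is the angle divided by $\pi$. The same spacing works along a great circle.

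**Proposition 1.** *Suppose that the dual problem is polynomially dense and efficiently learnable under every distribution, and that membership in $\Omega$ can be tested efficiently. Then the dual learner supplies different approximations efficiently. In particular, (2) holds if the primal problem is efficiently learnable.*

We use two standard tools. The first is the bound of Blumer et al. [3], applied to the dual class. For fixed $x$, draw

$$s\ge\max\left(\frac4r\log_2\frac2\beta,\ \frac{8d^*}r\log_2\frac{13}r\right) \tag{5}$$

hypotheses from $p$. With probability at least $1-\beta$, every instance that agrees with $x$ on all of them is within distance $r$ of $x$.

The second is the *consistency search* of Pitt and Valiant [9]. Given $q$ labeled hypotheses, run the dual learner on the uniform distribution over them, with accuracy $1/(q+1)$ and confidence parameter $1/2$. Stop it at its time bound and check its output. If some instance is consistent with the labels, this finds one with probability at least $1/2$.

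We use this search to list labelings prefix by prefix, which is also a familiar device (see, for example, [2, Lemma 4.1]).

**Proof of Proposition 1.** Let $s$ be the least integer satisfying (5) with $\beta=r/4$. Put

$$\sigma=\frac1{P(n,d^*,k,4ks/r)},\qquad t=\left\lceil\frac1\sigma\ln\frac{4k^2}r\right\rceil .$$

Draw $h_1,\dots,h_{s+t}$ from $p$. Call $(h_1(y),\dots,h_i(y))$ the *$i$-pattern* of $y$, and let $V$ be the set of instances with the same $s$-pattern as $x$.

Start with $Y=\{x\}$, and perform rounds $i=s+1,\dots,s+t$. In round $i$, for each $y$ in $Y$ at the start of the round, reverse the last sign of its $i$-pattern and search for an instance with the resulting pattern. Add the instance to $Y$ if one is found. Output $Y$ as soon as $|Y|=k$. If this never happens, output $k$ copies of $x$.

There are at most $kt$ searches. Allow $\lceil\log_2(4kt/r)\rceil$ attempts for each, so that the total time is polynomial. For the analysis, fix $z_1,\dots,z_k$ within $r/(4ks)$ of $x$, with pairwise distances at least $\sigma$. Each of the following fails with probability at most $r/4$:

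- Every search that has a solution finds one.
- Every member of $V$ is within $r$ of $x$, by (5).
- All the $z_j$ lie in $V$, since $ks\cdot r/(4ks)=r/4$.
- The $z_j$ have different $(s+t)$-patterns, since $k^2e^{-\sigma t}\le r/4$.

Suppose that all four hold. By induction, after a completed round $i$ the set $Y$ consists of exactly one instance for each $i$-pattern occurring in $V$. Indeed, an $(i-1)$-pattern has two extensions: one is already represented, and we search for the other. At least $k$ different $(s+t)$-patterns occur in $V$, so the procedure outputs $k$ different members of $V$. These form a $(k,r)$-ensemble. □

## 6 Concluding Remarks and Further Research

The probabilistic content of the theorem is the single line (4). That line uses only pairwise independence of the noise, so Theorem 1 holds under this weaker assumption.

The same computation applies to real valued concepts. Suppose the teacher adds centered, uncorrelated noise of variance at most $v$, independent of $c$. If $k$ different instances satisfy $\mathbb E(c(y_j)-c(x))^2\le r$, the average of their noisy values estimates $c(x)$ with mean square error at most $r+v/k$.

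The computational content lies in finding different close instances. Polynomial density suffices for this, and plain density does not. It would be interesting to find a weaker structural condition that still suffices.

## A Two Counterexamples

Both examples are classes of thresholds. Let $\Omega\subset[0,1)$ be a set of finite binary fractions that contains $0$. Put

$$\mathcal H=\{h_a:a\in\Omega\cup\{1\}\},\qquad h_a(x)=+1\iff x\ge a .$$

Thus $h_0\equiv+1$ and $h_1\equiv-1$, and in both examples $d=d^*=1$.

The primal learner takes the smallest positive example as its threshold, or $1$ if there is none. The dual learner returns the largest threshold labeled $+1$, or $0$ if there is none. Each makes one pass over its sample and is consistent with it. By (5) and its primal counterpart, both problems are efficiently learnable under every distribution.

The prior picks $h_0$ and $h_1$ with probability $1/4$ each. Otherwise it draws a fraction $a$ with $N$ fair binary digits, and returns $h_a$ if $a\in\Omega$ and $h_1$ if not. The choices of $N$ below give every hypothesis positive probability. Hence, for $x<y$ in $\Omega$,

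$$\rho(x,y)=p\{h_a:x<a\le y\}>0. \tag{6}$$

Let $\mathcal D$ be concentrated on the instance $0$, and take $\epsilon=1/2$ and $\delta=1/16$. A learner succeeds exactly when it predicts $c(0)$ correctly. Its failure probabilities $e_0,e_1$ on the targets $h_0,h_1$ must therefore satisfy

$$e_0+e_1\le\tfrac14. \tag{7}$$

### A.1 Close Instances That Take Long to Write

**Proof of Theorem 2.** Let $\Omega$ consist of the finite binary fractions whose ones occur only in positions $2^{2^j}$, $j\ge1$. Let $\Pr[N=i]=2^{-i}$ for $i\ge1$. Instances are written in binary, and reading or writing a digit takes a step. Membership in $\Omega$ is easy to test, and $p$ can be sampled in constant expected time.

Adding a single one to $x\in\Omega$ in later and later permitted positions gives instances $y$ decreasing to $x$. The intervals $(x,y]$ decrease to the empty set, so by (6) the distances $\rho(x,y)$ are positive and tend to $0$. Thus the dual is dense.

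A learner running in time $T\ge2$ can query only instances with at most $T$ digits, and $\Omega$ has at most $\log_2T$ of these. At each of them, couple the noisy labels under $h_0$ and $h_1$ so that they differ with probability $\gamma$, independently across instances.

With the same coins, the two runs are then identical with probability at least $1-\gamma\log_2T$. When they are identical, one of them fails. So $e_0+e_1\ge1-\gamma\log_2T$, and (7) gives $T\ge2^{3/(4\gamma)}$. □

### A.2 Close Instances That Are Hard to Find

Here all instances have $n=2l$ digits, and $\eta=1/4$. For a nonzero string $w\in\{0,1\}^l$, let $\Omega_w$ consist of $0$ and the $2^l$ fractions whose first $l$ digits are $w$. Take $N=2l$. By (6), any two different instances are at a positive distance smaller than $2^{-l}$. The dual is therefore dense in the finite sense.

Consider a scheme that is not given $w$. It may call the two learners, evaluate hypotheses, sample from $p$, test membership in $\Omega_w$, and query the teacher, who rejects queries outside $\Omega_w$. Suppose that it makes at most $T$ calls and succeeds for every $w$.

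Run the scheme on the space $\{0\}$ instead, stopping it after $T$ calls. It sees a single noisy label, so its failure probabilities on $h_0$ and $h_1$ sum to at least $2\eta=1/2$.

The two learners and the evaluation of hypotheses do not depend on $w$. The run on $\Omega_w$ is therefore identical to the run on $\{0\}$, unless the latter tests, queries, or draws inside the sampler a fraction beginning with $w$. For uniformly random $w$, this has probability at most $T/(2^l-1)$ under either target. Hence, for some $w$,

$$e_0+e_1\ge\frac12-\frac{2T}{2^l-1}.$$

By (7), $T\ge(2^l-1)/8$. So under the literal finite form of density, no conversion that uses these procedures as black boxes runs in polynomial time, even at a constant noise rate. □
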